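# Weight Ensembling Resists Answer Collapse in a Model of Gradual Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging the weights of an early and a late checkpoint often restores the Pass@k that finetuning destroys. This is puzzling, because averaging logits lets one sufficiently confident model veto an answer. We show that long generations can remove this veto, and we compute the resulting success probability. We assume that logits are linear in the weights and that reasoning is *gradual*: the outcome is settled by many tokens, on each of which the checkpoints differ little.

If the checkpoints' chances of completing a prefix correctly are smooth increasing functions of a common score, the ensemble obeys an exact limit law. The slope of its success curve is the normalized geometric mean of their slopes. When the checkpoints differ only in their odds of being correct, this law has a phase transition at equal weights. With more than half the weight on the early checkpoint, the ensemble recovers the early Pass@k at a constant overhead in samples, however far the late checkpoint has collapsed. At one half, it takes the *logarithmic* mean of the two answer distributions. Per-token differences of $b$ nats shift the effective weight by at most $b/24$, and this constant is sharp.

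We also prove a recovery guarantee for any number of answers, under a correlation condition. For arbitrary checkpoints that are gradual at every token, equal weights reduce a suppression factor to about its fourth root, and this exponent is optimal.

## 1 Introduction

Test-time scaling samples many reasoning traces and relies on one of them being correct. Finetuning tends to raise Pass@1 while lowering Pass@k, since it pushes the success probability of each problem towards 0 or 1. Dang et al. (2025) found that the midpoint of an early and a late checkpoint (WiSE-FT) keeps the Pass@1 of the latter and recovers the Pass@k of the former. Temperature scaling could not reproduce the gain. Their theory addresses the collapse, and leaves the recovery as an empirical finding.

The usual account of weight averaging does not predict such a recovery. Averaging logits takes a geometric mean of probabilities. If the early checkpoint solves a problem with probability $1/2$ and the late one with probability $10^{-6}$, their normalized geometric mean solves it with probability about $10^{-3}$. As the late checkpoint collapses, so does every fixed interpolation. This leads to our question:

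<p align="center"><i>With what probability does an interpolated reasoning model reach the correct answer?</i></p>

The geometric mean is taken afresh at every token, and over a long trace this changes the answer. If the ensemble drifts by chance into a promising line of reasoning, the early checkpoint starts to support that line. The late checkpoint pulls the other way, but its pull on each token is bounded, whatever its overall confidence. Which pull is stronger is therefore decided by the interpolation weight. In the example above, under the assumptions of §5, the midpoint succeeds with probability about $0.05$.

Our results concern logit-linear models with gradual reasoning, as defined in §3.

- **An exact law.** If the checkpoints' success probabilities are smooth increasing functions of a common prefix score, these functions determine the ensemble's success probability in the gradual limit (Theorem 1). The vocabulary, trace length and token distributions do not appear in the formula.
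- **A phase transition at one half.** For two checkpoints that differ only in their odds of being correct, the law has a closed form, with a sharp error bound that does not depend on the degree of collapse (Theorem 2). In the gradual limit, a majority of weight on the early checkpoint prevents collapse.
- **Many answers and arbitrary checkpoints.** Recovery persists when the late checkpoint boosts one of many wrong answers, under a correlation condition (Theorem 4). With no structure beyond gradualness at every token, the best possible guarantee is a fourth root (Theorem 5).

We present the general law in §4 and apply it to diversity collapse in §5. In §6 we turn to the bias and variance of Pass@k, and give instances where no decoder of the late checkpoint reproduces the gain. Proofs are in the appendices.

## 2 Related Works

**Weight ensembling and diversity collapse:** WiSE-FT is due to Wortsman et al. (2022). Dang et al. (2025) applied it to reasoning, bounded Pass@k by a bias and a variance term, and analyzed collapse in bandits. Xiong and Singh (2026) prove collapse for objectives that favor familiar tokens, and show experimentally that merging with the base model repairs it. These works do not derive the answer distribution of the merged model. Our view of finetuning as a reweighting of existing behaviors follows Kotha et al. (2024) and the KL-regularized bandit theorem of Dang et al.

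**Token-level and sequence-level mixtures:** Liu et al. (2024) use logit interpolation to approximate a geometric mixture of whole sequences. Chan et al. (2026) demonstrate that the two differ, and sample the latter by sequential Monte Carlo. Kumar et al. (2026) analyze logit composition under a factorization condition. For diffusion models, Chidambaram et al. (2024) show that guidance does not sample the tilted distribution, and Azangulov et al. (2025) bound class likelihoods under guidance by a martingale argument. We compute the success probability of the token-level mixture itself, and show that its departure from the sequence-level mixture can be what preserves Pass@k.

**Mathematical tools:** Computing exit probabilities from a scale function is classical (Karlin and Taylor, 1981). Formula (3) below has the form of Wald's (1947) operating characteristic for a sequential test. Appendix A uses the KL decomposition for logarithmic opinion pools (Heskes, 1998). Our contribution is to reduce weight ensembling to these objects, to control the error for discrete and history-dependent tokens, and to handle cases with no one-dimensional score.

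## 3 Preliminaries and Setup

### 3.1 Pass@k

Fix a problem. A trace is a string of fixed finite length over a finite vocabulary, with shorter traces padded. Let $A$ be the set of correct traces. Checkpoints $P_0,\dots,P_M$ are distributions on traces with a common support, and we consider only prefixes $s$ and next tokens $v$ in that support. Write
$$\rho_i=P_i(A)\in(0,1),\qquad \rho_i(s)=P_i(A\mid s),\qquad \theta_i=\log\frac{\rho_i}{1-\rho_i}.$$
We write $\sigma$ for the logistic function. A model with success probability $\rho$ has $\mathrm{Pass@}k=1-(1-\rho)^k$.

### 3.2 Weight-Space Ensembling

Take coefficients $\delta_i\ge0$ that sum to one. If logits are linear in the weights, the model with weights $\sum_i\delta_i\mathbf w_i$ is
$$R(v\mid s)\propto\prod_iP_i(v\mid s)^{\delta_i}.\tag{1}$$
This is exact for tabular softmax policies, last-layer finetuning and linearized networks. We take (1) as the definition of the ensemble, and study $\rho_{\rm ens}=R(A)$.

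With two checkpoints, $P_0$ is the early one and has coefficient $\delta$, and $P_1$ is the late one. We put $\gamma=2\delta-1$.

### 3.3 Gradual Reasoning

A prefix $s$ is **$b$-gradual** if $|\log P_i(v\mid s)-\log P_j(v\mid s)|\le b$ for all $i,j,v$. This does not bound the difference between the checkpoints over a whole trace.

Some tokens, such as the final answer, may be abrupt. We therefore impose our local conditions only before a stopping time $\tau$, and measure how undecided the outcome still is at that time:
$$\eta=\mathbb E_R\max_i\big|\mathbf 1_A-\rho_i(s_\tau)\big|.$$
Here $s_\tau$ is the prefix of length $\tau$. By the *gradual limit* we mean $b,\eta\to0$. Appendix F gives families of models in which $\eta\to0$ as traces lengthen. The length needed depends on how far apart the checkpoints are.

## 4 The Success Probability of a Weight Ensemble

Our first result assumes that the checkpoints agree on which partial solutions are more promising. They may disagree on how promising each one is.

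> **Theorem 1 (Geometric mean of slopes).** Let $G_0,\dots,G_M$ be $C^3$ bijections of $[0,1]$ with $G_i'>0$. Suppose that $\rho_i(s)=G_i(z(s))$ for a common score $z(s)\in[0,1]$. Suppose also that every prefix $s$ before $\tau$ is $b$-gradual and satisfies $|z(sv)-z(s)|\le b$ for all $v$. Define
> $$H(z)=\frac{\int_0^z\prod_iG_i'(u)^{\delta_i}\,du}{\int_0^1\prod_iG_i'(u)^{\delta_i}\,du}.$$
> Then
> $$\big|\rho_{\rm ens}-H(z(\emptyset))\big|\le C\big(b+b\sqrt D+\eta\big).$$
> Here $C$ depends only on the curves $G_i$, and $D=\sum_i\delta_i\mathrm{KL}(R\,\|\,P_i)$ is computed on the laws of $s_\tau$.

Every such family of curves arises from models for which the error is arbitrarily small (Appendix F).

We call the checkpoints **reweighted** if $P_i(\cdot\mid A)$ and $P_i(\cdot\mid A^c)$ do not depend on $i$. These two conditional distributions may be arbitrary language models. For example, a reference model and the maximizer of KL-regularized binary correctness reward form a reweighted pair.

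For reweighted checkpoints, Bayes' rule gives $\rho_i(s)=\sigma(y(s)+\theta_i)$. Here $y(s)=\log\big(P_0(s\mid A)/P_0(s\mid A^c)\big)$ is the evidence that the prefix is on a correct path. A common score therefore exists. In this case the term $b\sqrt D$ can be dropped (Appendix A), and the law becomes
$$F=\frac{\int_0^\infty\prod_i\sigma'(y-\theta_i)^{\delta_i}\,dy}{\int_{-\infty}^\infty\prod_i\sigma'(y-\theta_i)^{\delta_i}\,dy}.\tag{2}$$

**From means to medians.** If the answer were a single token, the ensemble would succeed with probability $\sigma(\sum_i\delta_i\theta_i)$. The sequence-level geometric mixture gives the same value. Both use the weighted *mean* of the log-odds. The integrand in (2) is within a factor 4 of $\exp(-\sum_i\delta_i|y-\theta_i|)$, which peaks at their weighted *median*.

In particular, suppose checkpoints of total weight $\bar\delta>1/2$ each succeed with probability at least $\bar\rho$. Then
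$$F\ge1-(1-\bar\rho)^{2\bar\delta-1},$$
however confidently wrong the other checkpoints are (Appendix B.2).

## 5 Recovering from Diversity Collapse

### 5.1 A Phase Transition at Equal Weights

Consider two reweighted checkpoints with $\rho_0\ne\rho_1$, and measure the degree of collapse by $\Lambda=|\theta_1-\theta_0|$. The ratio $P_1/P_0$ equals $x_+=\rho_1/\rho_0$ on correct traces and $x_-=(1-\rho_1)/(1-\rho_0)$ on incorrect ones. Formula (2) reduces to
$$F_\gamma=\frac{1-x_-^{\gamma}}{x_+^{\gamma}-x_-^{\gamma}},\qquad F_0=\frac{1}{\theta_1-\theta_0}\log\frac{1-\rho_0}{1-\rho_1}.\tag{3}$$
This is defined and monotone for all real $\gamma$, with $F_1=\rho_0$ and $F_{-1}=\rho_1$. At equal weights,
$$\frac{F_0}{1-F_0}=\frac{L(\rho_0,\rho_1)}{L(1-\rho_0,1-\rho_1)},\qquad L(a,a')=\frac{a-a'}{\log a-\log a'}.$$
So the midpoint takes the normalized **logarithmic mean** of the two answer distributions.

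The constant in Theorem 1 deteriorates as $\Lambda$ grows. The next result avoids this, and does not require $b$ to be small.

> **Theorem 2 (Sharp two-checkpoint law).** Let $P_0,P_1$ be reweighted, let $\delta\in[0,1]$ and $b>0$, and suppose every prefix before $\tau$ is $b$-gradual. Put $\gamma_\pm=2\delta-1\pm b/12$. Then
> $$\min(F_{\gamma_-},F_{\gamma_+})-\eta\;\le\;\rho_{\rm ens}\;\le\;\max(F_{\gamma_-},F_{\gamma_+})+\eta.$$
> The statement is false if $1/12$ is replaced by any smaller constant.

Thus discrete tokens move the effective coefficient $\delta$ by at most $b/24$. Take $\rho_0=1/2$, $\rho_1=10^{-6}$ and $\delta=1/2$, and allow the checkpoints to differ by a factor $e$ on every token. Up to $\eta$, the ensemble succeeds with probability between $0.027$ and $0.083$. The sequence-level mixture gives $0.001$.

The theorem also tolerates some nonlinearity in the network. Suppose the coefficient in (1) varies with $s$ and $v$ inside an interval $[\delta_-,\delta_+]\subseteq[0,1]$. Then the same bounds hold with $\gamma_\pm=2\delta_\pm-1\pm b/12$.

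Table 1 shows how (3) behaves as the late checkpoint collapses with $\rho_0$ fixed.

| Early weight | Late checkpoint right ($\rho_1\to1$) | Late checkpoint wrong ($\rho_1\to0$) |
|---|---|---|
| $\delta<1/2$ | $1-\Theta(e^{-(1-2\delta)\Lambda})$ | $\Theta(e^{-(1-2\delta)\Lambda})$ |
| $\delta=1/2$ | $1-\Theta(1/\Lambda)$ | $\Theta(1/\Lambda)$ |
| $\delta>1/2$ | $\to\rho_0^{\,2\delta-1}$ | $\to1-(1-\rho_0)^{2\delta-1}$ |
| Single token, any $\delta<1$ | $1-\Theta(e^{-(1-\delta)\Lambda})$ | $\Theta(e^{-(1-\delta)\Lambda})$ |

*Table 1: Success probability of the ensemble in the gradual limit, as $\Lambda\to\infty$. The last row is the single-token formula, for comparison.*

The value $\delta=1/2$ is the only fixed coefficient that both inherits the late checkpoint's successes in the limit and corrects its failures with a number of samples polynomial in $\Lambda$.

**Corollary 3 (Pass@k recovery).** *Assume the setting of Theorem 2.*

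1. *If $0\le\gamma_-$ and $\gamma_+\le1$, then $\rho_{\rm ens}\ge1-(1-\rho_0)^\alpha-\eta$, where $\alpha=\max\{\gamma_-,1/(1+\Lambda)\}$.*
2. *If $\rho_1>\rho_0$ and $\gamma_+>0$, then $\rho_{\rm ens}\ge\rho_0^{\gamma_+}-e^{-\gamma_+\Lambda}-\eta$.*
3. *If $\delta=1/2$, then $\rho_{\rm ens}\ge e^{-b\Lambda/12}\max(\rho_0,\rho_1)/(1+\Lambda)-\eta$.*

When $\eta$ is negligible, part 1 says that $k/\alpha$ samples from the ensemble do as well as $k$ samples from the early checkpoint. For $\delta>1/2+b/24$, this overhead is bounded independently of the collapse.

### 5.2 Collapse onto One of Many Answers

Finetuning may boost one particular wrong guess. The ensemble must then escape that guess and also find the correct answer among the rest.

Partition the traces into the correct ones $A$, the boosted wrong ones $B$, and the remaining wrong ones $W$, each with positive probability. The class $W$ may contain any number of answers. Suppose that $P_1\propto P_0\,e^{\Lambda\mathbf 1_B}$ with $\Lambda>0$, so that $\rho_1\le e^{-\Lambda}\rho_0/P_0(B)$.

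At a prefix, let $K_A,K_B,K_W$ be the next-token distributions conditioned on each class. Call the prefix **$b$-regular** if these are pointwise within a factor $e^b$ of each other and
$$\sum_v\frac{K_A(v)K_B(v)}{K_W(v)}\ge1.\tag{4}$$
Condition (4) says that $K_A/K_W$ and $K_B/K_W$ are not negatively correlated under $K_W$. It excludes wrong answers whose traces look like a blend of $A$ and $B$. It holds, for example, when each answer has its own independent source of evidence (Appendix F).

> **Theorem 4 (Many answers).** There is an absolute constant $c_0>0$ with the following property. Let $\delta\in[1/2,1)$, $\alpha\in(\gamma,1]$ and $b\le c_0(\alpha^2-\gamma^2)$. If every prefix before $\tau$ is $b$-regular, then
> $$\rho_{\rm ens}\ge\frac{\alpha^2}{4}\,e^{-(\alpha-\gamma)\Lambda/2}\rho_0-\eta.$$

Choose $\alpha=(1+\gamma\Lambda)/(1+\Lambda)$. For $b$ in the corresponding range, which shrinks with $\Lambda$, we obtain
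$$\rho_{\rm ens}\ge\tfrac17\max\Big\{2\delta-1,\frac1{1+\Lambda}\Big\}^2\rho_0-\eta.$$
Up to a constant, the overhead is at most the square of the one in §5.1. It does not depend on the number of answers.

### 5.3 Arbitrary Checkpoints

If we drop all structure except gradualness, a weaker effect remains.

> **Theorem 5 (Fourth root).** Let $P_0,P_1$ be any checkpoints for which every prefix is $b$-gradual, and let $\delta=1/2$. Suppose $P_1\ge e^{-\Lambda}P_0$ on a set $E$ of correct traces, where $\Lambda>0$ and $P_0(E)>0$. Then
> $$\rho_{\rm ens}\ge P_0(E)\exp\Big(-\frac{(1+b)\Lambda}{4}-\frac12\sqrt{\Lambda\log\frac1{P_0(E)}}\Big).$$
> Conversely, for every $b>0$ there are such instances with $P_0(E)\ge3/4$ and $\Lambda\to\infty$ in which
> $$\rho_{\rm ens}\le\exp\Big(-\Big(\frac{\tanh(b/2)}{2b}-o(1)\Big)\Lambda\Big).$$

Both exponents tend to $\Lambda/4$ as $b\to0$. Gradualness alone therefore improves the square root of the geometric mean to a fourth root. Going further requires structure such as that of §5.1 or §5.2.

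## 6 Bias and Variance of Pass@k

### 6.1 Reducing Both at Once

Dang et al. call the mean of $1-\rho$ over test problems the bias, and its variance across problems the variance. They observe that WiSE-FT lowers both. Formula (3) gives a mechanism. The ensemble overturns a confident late answer most often when the early checkpoint found that answer implausible.

For example, take the limit in Table 1 with $\delta=3/4$. On two thirds of the problems, let $\rho_0=0.49$ and let the late checkpoint be right. On the rest, let $\rho_0=0.96$ and let it be wrong.

| Model | Success on the two groups | Bias | Variance |
|---|---|---|---|
| Early | 0.49, 0.96 | 0.353 | 0.049 |
| Late | 1, 0 | 0.333 | 0.222 |
| Ensemble | 0.70, 0.80 | **0.267** | **0.002** |

*Table 2: An instance in which the ensemble has lower bias and variance than both checkpoints.*

Drawing each trace from one of the two checkpoints, with any fixed mixing probability, has bias at least $1/3$. By Jensen's inequality its Pass@k error is at least $3^{-k}$. The ensemble's error is at most $0.3^k$, so here it beats every such mixture at every $k$.

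### 6.2 Comparison with Decoding

A *decoder* is any randomized procedure that is given a complete description of the late checkpoint, and nothing else, and returns $k$ traces. This includes temperature scaling, min-p sampling and beam search.

**Proposition 6.** *Fix $\rho_0\in(0,1)$, a rational $\bar\rho\in(0,1)\setminus\{\rho_0\}$, $\delta\in[0,1]$ and $\epsilon>0$. There is a finite family of reweighted pairs, all with early success $\rho_0$ and the same late success $\rho_1\in[\bar\rho-\epsilon,\bar\rho]$, such that:*

1. *on every member, $|\rho_{\rm ens}-F_\gamma|\le\epsilon$;*
2. *every decoder has average Pass@k at most $k\rho_1$.*

Take $\rho_0=\delta=1/2$ and $\rho_1$ small. For constant Pass@k on this family, a decoder needs $\Omega(1/\rho_1)$ traces, while the ensemble needs $O(\log(1/\rho_1))$.

## 7 Discussion

Under our assumptions, the length of a reasoning trace changes what weight averaging computes. On a single token, the most confident checkpoint prevails. Over many gradual tokens, reweighted checkpoints in effect vote, and equal weights produce a tie that keeps both outcomes within reach. This offers an explanation of why the midpoint works well, and why it can keep its Pass@k as finetuning continues.

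We have not shown that finetuned transformers satisfy these assumptions. Their logits are not exactly linear in the weights, a few abrupt tokens may decide their answers, and finetuning need not act as a reweighting. The theory can be tested, however. The quantity $b$ can be read from the logits, $\eta$ can be estimated by rollouts, and (3) predicts the ensemble's success on each problem with no fitted parameter.

## A The General Law

We prove Theorem 1 by showing that $H(z(s))$ is nearly a martingale under $R$. Constants depend only on the curves. We may assume that $b$ is small, since otherwise the bound is trivial.

**Step 1: the drift under each checkpoint.** Fix a prefix $s$ before $\tau$. Let $\zeta=z(sv)-z(s)$ and $\Delta H=H(z(sv))-H(z(s))$. Write $\mathbb E_i$ and $\mathbb E_R$ for expectations over the next token, and put $\nu^2=\mathbb E_R\zeta^2$.

The log-ratios $t_i=\log\big(P_i(v\mid s)/R(v\mid s)\big)$ satisfy $|t_i|\le2b$. Hence $\mathbb E_i\zeta^2=(1+O(b))\nu^2$. Since $G_i(z(s))=P_i(A\mid s)$ is a $P_i$-martingale, Taylor's theorem gives
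$$\mathbb E_i\zeta=-\frac{G_i''}{2G_i'}\nu^2+O(b\nu^2),\qquad 
\mathbb E_i\Delta H=\frac{H'}2\Big(\frac{H''}{H'}-\frac{G_i''}{G_i'}\Big)\nu^2+O(b\nu^2).$$
By the definition of $H$, we have $H''/H'=\sum_i\delta_iG_i''/G_i'$. Therefore $\sum_i\delta_i\mathbb E_i\Delta H=O(b\nu^2)$.

**Step 2: the drift under the ensemble.** Let
$$d^2=\sum_i\delta_i\mathrm{KL}\big(R(\cdot\mid s)\,\|\,P_i(\cdot\mid s)\big),\qquad \psi=\sum_i\delta_i(e^{t_i}-1-t_i).$$
By (1), the sum $\sum_i\delta_it_i$ does not depend on $v$, so it equals its mean $-d^2$. Thus
$$\frac{\sum_i\delta_iP_i(v\mid s)}{R(v\mid s)}=1+\psi-d^2.$$
We have $0\le\psi\le Cb^2$ and $\mathbb E_R\psi=d^2$, so $\mathrm{Var}_R\,\psi\le Cb^2d^2$. Cauchy–Schwarz and Step 1 give
$$|\mathbb E_R\Delta H|\le Cb(\nu^2+\nu d).\tag{5}$$

**Step 3: summing over the trace.** Let $V^2=\mathbb E_R\sum_{t<\tau}\nu_t^2$. The chain rule gives $D=\mathbb E_R\sum_{t<\tau}d_t^2$. By (5) and Cauchy–Schwarz, the expected sum of the absolute drifts is at most $Cb(V^2+V\sqrt D)$.

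Now expand the increments of $H^2$. Since $0\le H\le1$ and $H'$ is bounded below,
$$1\ge cV^2-2Cb(V^2+V\sqrt D).$$
We may assume that $b(1+\sqrt D)$ is small, and then $V=O(1)$. Hence
$$\big|\mathbb E_RH(z(s_\tau))-H(z(\emptyset))\big|=O(b+b\sqrt D).$$
Finally, $H\circ G_0^{-1}$ is Lipschitz and fixes 0 and 1. So $\mathbb E_R|H(z(s_\tau))-\mathbf 1_A|=O(\eta)$. ∎

**The reweighted case.** Take $z(s)=\rho_0(s)$. Each $G_i$ is then a Möbius bijection of $[0,1]$, and $P_i(s)/P_0(s)$ is a positive affine function of $z(s)$. It follows that $|\log(P_i(v\mid s)/P_0(v\mid s))|\le C|\zeta|$.

The distribution $R(\cdot\mid s)$ minimizes $\pi\mapsto\sum_i\delta_i\mathrm{KL}(\pi\,\|\,P_i(\cdot\mid s))$. Comparing with $\pi=P_0(\cdot\mid s)$ gives $d\le C\nu$. The right side of (5) is then $O(b\nu^2)$, and Step 3 goes through without $D$.

Because $\sum_i\delta_i=1$, the measure $\prod_iG_i'(z)^{\delta_i}dz$ does not depend on how the score is parametrized. Parametrizing by the evidence $y$ and using that $\sigma'$ is even gives (2).

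## B Two Reweighted Checkpoints

### B.1 The Bounds in Theorem 2

Exchanging $A$ and $A^c$ replaces $F_\gamma$ by $1-F_\gamma$ and preserves $\eta$. So we may assume $\rho_1>\rho_0$. Let $X(s)=P_1(s)/P_0(s)\in[x_-,x_+]$, and for real $g$ define
$$\Phi_g(x)=\int_{x_-}^xu^{g-1}du\Big/\int_{x_-}^{x_+}u^{g-1}du.$$
Then $\Phi_g(1)=F_g$. Raising $g$ multiplies the integrand by an increasing function, so $\Phi_g(x)$ is nonincreasing in $g$. We also have
$$X(s)=x_+\rho_0(s)+x_-(1-\rho_0(s)),\qquad \frac1{X(s)}=\frac{\rho_1(s)}{x_+}+\frac{1-\rho_1(s)}{x_-}.$$
Hence $\Phi_1(X(s))=\rho_0(s)$ and $\Phi_{-1}(X(s))=\rho_1(s)$. Since $(\Phi_1')^\delta(\Phi_{-1}')^{1-\delta}\propto x^{\gamma-1}$, this also shows that (2) reduces to (3).

**Lemma 7.** *At a $b$-gradual prefix, $\Phi_{\gamma_+}(X)$ has nonnegative drift under $R$, and $\Phi_{\gamma_-}(X)$ has nonpositive drift.*

*Proof.* Put $\epsilon=b/12$, $g=\gamma\pm\epsilon$ and $t=\log\big(P_1(v\mid s)/P_0(v\mid s)\big)$. The drift of $\Phi_g(X)$ is a positive multiple of
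$$\mathbb E_0\Big[e^{(1-\delta)t}\,\frac{e^{gt}-1}{g}\Big],\tag{6}$$
where the fraction is read as $t$ when $g=0$. Let $S(x)=\sinh(x)/x$. Since $1-\delta+\gamma/2=1/2$,
$$e^{(1-\delta)t}\,\frac{e^{gt}-1}{g}=(e^t-1)\,e^{\pm\epsilon t/2}\,\frac{S(gt/2)}{S(t/2)}.$$
The function $\log S$ is even, 1-Lipschitz and increasing on $[0,\infty)$, and $0\le\log S(x)\le x^2/6$. As $|g|\le1+\epsilon$ and $|t|\le12\epsilon$,
$$-\frac{\epsilon|t|}2\le-\frac{t^2}{24}\le\log\frac{S(gt/2)}{S(t/2)}\le\frac{\epsilon|t|}2.$$
With the plus sign, the factor multiplying $e^t-1$ is therefore at least 1 for $t>0$ and at most 1 for $t<0$. So (6) is at least $\mathbb E_0[e^t-1]=0$. With the minus sign these inequalities reverse. ∎

Since $\gamma_+\ge-1$ and $\gamma_-\le1$, optional stopping gives
$$F_{\gamma_+}\le\mathbb E_R\Phi_{\gamma_+}(X(s_\tau))\le\mathbb E_R\,\rho_1(s_\tau)\le\rho_{\rm ens}+\eta,$$
$$F_{\gamma_-}\ge\mathbb E_R\Phi_{\gamma_-}(X(s_\tau))\ge\mathbb E_R\,\rho_0(s_\tau)\ge\rho_{\rm ens}-\eta.$$
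These are the claimed bounds.

For fixed $g$ and $t$, the integrand of (6) is nonincreasing in $\delta$. For token-dependent coefficients we may therefore replace the coefficient by $\delta_+$ in the first half of Lemma 7 and by $\delta_-$ in the second. ∎

### B.2 Corollary 3 and the Majority Bound

The function $\sigma'$ is log-concave. Raising any $\theta_i$ thus multiplies the integrand of (2) by a nondecreasing function of $y$, so $F$ is nondecreasing in each $\theta_i$. Letting $\rho_1\to0$ in (3) now gives
$$F_g\ge1-(1-\rho_0)^g\qquad(0<g\le1).\tag{7}$$
For the majority bound of §4, lower the majority's success probabilities to $\bar\rho$ and the others to a common value, and apply (7).

Next let $\ell(\rho)=-\log(1-\rho)$, and let $\rho_{\min}$ and $\rho_{\max}$ be the smaller and larger of $\rho_0,\rho_1$. By (3), and since $\rho_{\min}\le F_0\le\ell(F_0)$,
$$\ell(\rho_{\max})=\ell(\rho_{\min})+\Lambda F_0\le(1+\Lambda)\,\ell(F_0).$$
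Therefore
$$F_0\ge1-(1-\rho_{\max})^{1/(1+\Lambda)}\ge\frac{\rho_{\max}}{1+\Lambda}.\tag{8}$$

*Part 1.* If $\rho_1>\rho_0$, the lower endpoint in Theorem 2 is $F_{\gamma_+}\ge F_1=\rho_0$. Otherwise it is $F_{\gamma_-}\ge F_0$, and we apply (7) and (8).

*Part 2.* Here $x_-/x_+=e^{-\Lambda}$. For $g=\gamma_+>0$ we have $F_g\ge(1-x_-^g)/x_+^g\ge\rho_0^g-e^{-g\Lambda}$.

*Part 3.* The factor $u^{\pm b/12}$ varies by a ratio of $e^{b\Lambda/12}$ between $x_-$ and $x_+$. So $F_{\pm b/12}\ge e^{-b\Lambda/12}F_0$, and we apply (8). ∎

### B.3 Sharpness of the Constant

Let the reasoning tokens be i.i.d. bits given the class. A 1 has probability $\iota e^b$ on correct traces and $\iota$ on incorrect ones. A last token announces the class, and $\tau$ is the time just before it. For small $\iota$, every prefix before $\tau$ is $b$-gradual. By Appendix F, $\eta\to0$ as the length grows.

The probability $R(1\mid s)$ is increasing in $\rho_0(s)$ and in $\rho_1(s)$. At the extreme values $\rho_0(s)=1$ and $\rho_1(s)=0$, the evidence $y$ would have drift
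$$\iota\big(be^{\delta b}-(e^b-1)\big)+O(\iota^2).$$
For small $\iota$ this is negative whenever
$$\delta<\delta^*:=\frac1b\log\frac{e^b-1}b=\frac12+\frac b{24}+O(b^3).$$

Given $0\le c<1/12$, take $b$ small and choose $\delta\in(1/2+cb/2,\delta^*)$. Fix a small $\iota$ and any $\rho_0$. For all sufficiently small $\kappa>0$, as long as $\rho_1(s)\le\kappa$, the steps of $y$ are dominated by those of a fixed random walk with negative drift. The supremum of that walk is finite almost surely. So the probability that $\rho_1(s)$ exceeds $\kappa$ by time $\tau$ tends to zero as $\rho_1\to0$, uniformly in the length.

It follows that $\rho_{\rm ens}\le\mathbb E_R\,\rho_1(s_\tau)+\eta\le\kappa+o(1)+\eta$. The theorem with constant $c$, together with (7), would give $\rho_{\rm ens}\ge1-(1-\rho_0)^{\gamma-cb}-\eta$, where $\gamma-cb>0$. For small $\kappa$ these bounds contradict each other. ∎

## C Many Answers

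We prove Theorem 4 by constructing a submartingale comparable to $\rho_0(s)$. All implied constants are absolute.

**Notation.** All three classes have positive probability at the root, and regular steps preserve this. At a prefix $s$, let
$$x=\frac{P_0(B\mid s)}{P_0(B^c\mid s)},\qquad u=P_0(A\mid s,B^c),\qquad p=\frac x{1+x},\qquad q=\frac x{x+e^{-\Lambda}}.$$
Thus $p$ and $q$ are the early and late probabilities of $B$, and $\rho_0(s)=(1-p)u$. Put $\Delta=q-p$ and $r=\log(q/p)\in(0,\Lambda)$.

Let $N=uK_A+(1-u)K_W$, and let $\mathbb E$ denote expectation over $v\sim N$. Set $Y=K_B/N$ and $\xi=K_W/N$. Both have mean 1 and lie in $[e^{-b},e^b]$. Condition (4) gives $\mathbb E[Y/\xi]\ge1$. The token $v$ changes $x$ to $xY$, and changes $u$ to $u'$ with $1-u'=(1-u)\xi$.

Define $n_\lambda(x)=(1+x)^\lambda(x+e^{-\Lambda})^{1-\lambda}$ and $n=n_\delta$. Then $R(v\mid s)\propto N(v)\,n(xY)$. Finally, let
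$$h(r)=e^{(\alpha-\gamma)r/2}(1-e^{-\alpha r}),\qquad \kappa=\alpha/4,\qquad \varphi(u)=1-(1-u)^\kappa.$$
Note that $\kappa u\le\varphi(u)\le u$. We show that $h(r)\varphi(u)$ is a submartingale up to time $\tau$.

**Step 1: derivatives.** As functions of $x$,
$$m:=n\,h(r)=n_{(1+\alpha)/2}-n_{(1-\alpha)/2}=2n_{1/2}\sinh(\alpha r/2).$$
Direct differentiation gives $x^2n_\lambda''=-\lambda(1-\lambda)\Delta^2n_\lambda$ and $x\,dr/dx=-\Delta$. Therefore
$$x^2n''=-\frac{1-\gamma^2}4\Delta^2n,\qquad x^2m''=-\frac{1-\alpha^2}4\Delta^2m,$$
$$\chi:=\frac{xm'}m=\frac{p+q}2-\frac{\alpha\Delta}2\coth\frac{\alpha r}2.$$
We claim that
$$0\le\chi\le\frac12-\frac\alpha6.\tag{9}$$
The lower bound follows from $\Delta=(p+q)\tanh(r/2)$ and $\alpha\coth(\alpha r/2)\le\coth(r/2)$. For the upper bound, let
$$J=(1-e^{-r})\frac\alpha2\coth\frac{\alpha r}2\;\ge\;\frac{\max(1,\alpha r/2)}{1+r}\;\ge\;\max(e^{-r},\alpha/3).$$
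Since $p=qe^{-r}$, we get $1-2\chi=1-q+q(2J-e^{-r})\ge1-q+qJ\ge\alpha/3$.

**Step 2: expansion.** The derivatives of $\log n$, $\log m$ and $\log\Delta$ with respect to $\log x$ are $\delta p+(1-\delta)q$, $\chi$ and $1-p-q$. All three lie in $[-1,1]$. So $n''$ and $m''$ change by factors $1+O(b)$ between $x$ and $xY$. Taylor's theorem gives
$$\frac{\mathbb E\,n(xY)}{n(x)}=1-\Big(\frac{1-\gamma^2}8+O(b)\Big)\Delta^2\,\mathbb E(Y-1)^2,$$
$$\frac{m(xY)}{m(x)}=1+\chi(Y-1)-\Big(\frac{1-\alpha^2}8+O(b)\Big)\Delta^2(Y-1)^2.$$
Write $\varphi(u')/\varphi(u)=1+\beta g$, where $g=(1-\xi^\kappa)/\kappa$ and $\beta=\kappa(1-u)^\kappa/\varphi(u)\le1/u$. Since $\xi-1=u(K_W-K_A)/N=O(ub)$, we have $\beta g=O(b)$. Hence
$$\frac{\mathbb E[m(xY)\varphi(u')]}{m(x)\varphi(u)}-\frac{\mathbb E\,n(xY)}{n(x)}
=\Big(\frac{\alpha^2-\gamma^2}8+O(b)\Big)\Delta^2\,\mathbb E(Y-1)^2+\beta\,\mathbb E\big[(1+\chi(Y-1))g\big].\tag{10}$$

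**Step 3: both terms are nonnegative.** The first term is nonnegative when $c_0$ is small. For the second, the identity $1/\xi=1-(\xi-1)+(\xi-1)^2/\xi$ and the bound $\mathbb E[Y/\xi]\ge1$ give
$$\mathbb E(Y-1)(\xi-1)\le(1+O(b))\,\mathbb E(\xi-1)^2.$$
Also $g=-(\xi-1)+\big(\frac{1-\kappa}2+O(b)\big)(\xi-1)^2$. Using both sides of (9),
$$\mathbb E\big[(1+\chi(Y-1))g\big]\ge\Big(\frac{1-\kappa}2-\chi-O(b)\Big)\mathbb E(\xi-1)^2\ge\Big(\frac\alpha{24}-O(b)\Big)\mathbb E(\xi-1)^2.$$
This is nonnegative because $b\le c_0\alpha$.

Under $R$, the expected next value of $h\varphi$ is $\mathbb E[m(xY)\varphi(u')]/\mathbb E\,n(xY)$. By (10), this is at least $h(r)\varphi(u)$. The same calculation with $\varphi\equiv1$ shows that $h(r)$ is also a submartingale.

**Step 4: stopping.** Let $j(r)=(1-e^{-\alpha r})/(1-e^{-r})$. This function is nondecreasing with values in $[\alpha,1]$, by convexity of $a\mapsto1-(1-a)^\alpha$. Since $1-p=(1-e^{-r})/(1-e^{-\Lambda})$,
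$$f(s):=\frac{h(r)\varphi(u)}{h(\Lambda)}=(1-p)\,\varphi(u)\,e^{-(\alpha-\gamma)(\Lambda-r)/2}\,\frac{j(r)}{j(\Lambda)}.$$
Thus $\frac{\alpha^2}4e^{-(\alpha-\gamma)\Lambda/2}\rho_0(s)\le f(s)\le\rho_0(s)$. Optional stopping gives $f(\emptyset)\le\mathbb E_R\,\rho_0(s_\tau)\le\rho_{\rm ens}+\eta$. ∎

## D Arbitrary Checkpoints

**Lower bound in Theorem 5.** Let $a=\log(1/P_0(E))$. Fix $\lambda\in(0,1/2]$ and put $\beta=e^{-b}/(4\lambda(1+\lambda))$. For $r\in[e^{-b},e^b]$,
$$1+\tfrac12(r-1)-r^{1/2}\ge\beta\big(r^{-\lambda}-1+\lambda(r-1)\big).$$
Indeed, both sides and their first derivatives vanish at $r=1$, and the second derivatives satisfy the same inequality.

At a prefix, take $r=P_1(v\mid s)/P_0(v\mid s)$, which has $P_0$-mean 1. Then
$$-\log\mathbb E_0r^{1/2}\ge1-\mathbb E_0r^{1/2}\ge\beta(\mathbb E_0r^{-\lambda}-1)\ge\beta\log\mathbb E_0r^{-\lambda}.$$
Let $X=P_1/P_0$ on full traces, and let $Z=X^{-\lambda}/\prod_t\mathbb E_0[r_t^{-\lambda}\mid s_{t-1}]$. This variable has $P_0$-mean 1. Multiplying over the tokens gives
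$$\frac R{P_0}\ge X^{1/2-\beta\lambda}Z^{-\beta}.$$
By Jensen's inequality, $\mathbb E_{P_0}[Z^{-\beta}\mathbf 1_E]\ge P_0(E)^{1+\beta}$. Since $0<1/2-\beta\lambda\le(1+b+\lambda)/4$ and $\beta\le1/(4\lambda)$,
$$\log\frac{P_0(E)}{R(E)}\le\frac{(1+b)\Lambda}4+\frac{\lambda\Lambda}4+\frac a{4\lambda}.$$
If $a\le\Lambda/4$, choose $\lambda=\sqrt{a/\Lambda}$, or let $\lambda\to0$ when $a=0$. If $a>\Lambda/4$, use instead $R\ge P_0X^{1/2}$, which holds because each normalizer in (1) is at most 1. In that case $\Lambda/2\le\Lambda/4+\sqrt{a\Lambda}/2$.

**Upper bound.** Let $P_0$ and $P_1$ emit $T$ i.i.d. signs with means $\mu$ and $-\mu$, where $\mu=\tanh(b/2)$. Every prefix is $b$-gradual, and $R$ is uniform. Let $A=E$ be the event that the sum of the signs is within $2\sqrt T$ of $\mu T$.

Chebyshev's inequality gives $P_0(E)\ge3/4$, and we may take $\Lambda=b(\mu T+2\sqrt T)$. For large $T$, Hoeffding's inequality gives
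$$R(E)\le\exp\Big(-\frac{(\mu T-2\sqrt T)^2}{2T}\Big)=\exp\Big(-\Big(\frac\mu{2b}-o(1)\Big)\Lambda\Big).\qquad∎$$

## E Decoders

We prove Proposition 6. Let $P_1$ be uniform on $\{\pm1\}^T$, and choose a large $n$ for which $n\bar\rho$ is an integer. For each $\omega\in\{\pm1\}^T$, consider the walk that starts at $n\bar\rho$, takes steps $\omega_tv_t$, and is absorbed at 0 and $n$. Let $A_\omega$ be the event that it is absorbed at $n$ by time $T$. Let $P_0^\omega$ be the reweighting of $P_1$ that gives $A_\omega$ mass $\rho_0$.

The late checkpoint and its success probability $\rho_1$ do not depend on $\omega$. Each fixed trace lies in $A_\omega$ for a fraction $\rho_1$ of the sign vectors. A union bound proves part 2.

For part 1, take a deterministic time $\tau$ and let $T\to\infty$. Then $\rho_1\uparrow\bar\rho$. On all prefixes of length at most $\tau$, $\rho_1(s)$ converges to the position of the walk divided by $n$. The ratio $P_0^\omega(s)/P_1(s)$ is a positive affine function of $\rho_1(s)$. So for large $T$, the prefixes before $\tau$ are $O(1/n)$-gradual, with a constant depending only on $\rho_0$ and $\bar\rho$.

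For large $n$, each of these tokens has $R$-probability at least $1/3$. The probability that the walk is unabsorbed at time $\tau$ is then at most $(1-3^{-n})^{\lfloor\tau/n\rfloor}$, and this bounds $\eta$. Choose $n$, then $\tau$, then $T$ large, and apply Theorem 2. ∎

## F Models That Satisfy the Assumptions

In each model below, $T$ reasoning tokens are followed by one token that announces the outcome, and $\tau=T$. Under $R$, the law of the reasoning tokens is consistent as $T$ grows.

**Any success curves.** Let $z$ be a nearest-neighbor walk on $\{0,1/n,\dots,1\}$, absorbed at the ends. Checkpoint $i$ steps up with the probability that makes $G_i(z)$ a martingale, which is $1/2+O(1/n)$. At the end it announces a correct answer with probability $G_i(z)$.

Theorem 1 applies with $b=O(1/n)$. Here $d\le C\nu$, so the term involving $D$ can be dropped as in Appendix A. Absorption gives $\eta\to0$ as $T\to\infty$.

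**Two reweighted checkpoints.** Suppose that at every reasoning prefix, the next-token laws given $A$ and given $A^c$ are within a factor $e^b$ of each other. The checkpoints' next-token laws are mixtures of these two, so the prefix is $b$-gradual. Suppose also that, for a fixed $c>0$, the evidence $y$ moves by at least $c$ with probability at least $c$ given $A$.

By Lemma 7, $\Phi_{\gamma_+}(X)$ is a bounded submartingale. So $y$ converges in $[-\infty,\infty]$ almost surely under $R$. At each step it moves by at least $c$ with $R$-probability at least $ce^{-b}$, so the limit is infinite. Both checkpoints, and hence the ensemble, become certain of the same announcement. Bounded convergence gives $\eta\to0$.

**Independent evidence for many answers.** Take at least three answers, and let each token be a vector of signs with one coordinate per answer. Given answer $a$, tokens are i.i.d. with density $1+\mu v_a$ relative to the uniform law, where $\mu=\tanh(b/2)$. Let $A$ and $B$ each consist of one answer.

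The densities $f_A,f_B,f_W$ of $K_A,K_B,K_W$ lie in $[1-\mu,1+\mu]$ and depend on disjoint sets of coordinates. Under the uniform law, $\mathbb E[f_Af_B/f_W]=\mathbb E[1/f_W]\ge1$. Every reasoning prefix is therefore $b$-regular.

For $b$ as in Theorem 4, the bounded submartingales $h$ and $h\varphi$ of Appendix C converge. Flipping the sign in coordinate $B$ changes the increment of $\log x$ by $b$. Flipping the sign in coordinate $A$ does the same for $\log(u/(1-u))$. So each of these moves by at least $b/2$ with probability bounded below, and neither can have a finite limit. Hence either $x\to\infty$, or $x\to0$ and $u$ tends to 0 or 1. In all cases both checkpoints become certain of the same class, and $\eta\to0$.
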